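# Sharp Thresholds for the Number of Mixture Components on Abstract Riemannian Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We present lower bounds, valid for every Riemannian metric, on the number of geodesic balls in the covers that underlie Fong and Tiňo's mixture densities and their optimization algorithm Extended RSDFO. We also construct surfaces showing where these bounds are sharp.

Let $G_\varepsilon(N)$ be the supremum of the genus of a closed orientable Riemannian surface covered by $N$ open balls, each of radius at most $\varepsilon$ times the injectivity radius at its centre. For fixed $\varepsilon$ and large $N$, we show that $G_\varepsilon(N)$ is infinite if $\varepsilon>1/2$, and has order $N^2$ if $1/3<\varepsilon\le1/2$. If $1/4<\varepsilon\le 1/3$, it is $o(N^2)$ but at least $N^2e^{-O(\sqrt{\log N})}$, as in the Ruzsa–Szemerédi problem. If $\varepsilon\le1/4$, it is at most $N^{3/2}$ and has the form $N^{1+\Theta(\varepsilon)}$. We do not determine the exponent in this last range.

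For $\varepsilon<1/2$ we deduce lower bounds on the number of iterations that Extended RSDFO needs to explore a closed orientable surface, or a given number of handles of Jacob's ladder.

## 1. Introduction

We are concerned with the cost of the black-box problem
$$\max_{x\in M}f(x),$$
where $M$ is an abstract Riemannian manifold that is searched one normal neighbourhood at a time.

Fong and Tiňo [1] cover the search region by finitely many geodesic balls, place a family of densities on each ball, and optimize over the mixtures. A cover by $N$ balls gives a decision space with $N$ component families and an $(N-1)$-dimensional simplex of coefficients. Their algorithm, Extended RSDFO, keeps adding balls. Its convergence on compact connected manifolds is proved by showing that these balls exhaust $M$ [1, Theorem 8.1]. Both the number of components and the number of iterations are only shown to be finite.

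The radius of each ball is limited by the injectivity radius $\operatorname{inj}(x)$ at its centre, and the experiments in [1] explore with $0.4$, $0.5$ and $1$ times this value. The motivating example there is Jacob's ladder, a surface of infinite genus. We therefore ask what handles cost. How small can $N$ be on a surface of large genus, if the metric is as favourable as possible?

Two lines of earlier work bear on this question.

The first is topological. Three open discs cover any closed surface. If all nonempty intersections must be contractible, the number of sets needed in genus $g$ has order $\sqrt g$. This is the covering type of Karoubi and Weibel [2], which Borghini and Minian [3] computed using cup products and minimal triangulations [4]. Geodesic balls need not have contractible intersections, so this lower bound does not apply to them.

The second is metric. Gromov [5], Katz and Sabourau [6] and Chen [7, 8] control topology through covers by small balls. For example, [8] shows that the nerve of a suitable cover with radii at most $\operatorname{inj}(M)/(4n+8)$ dominates a closed $n$-manifold. These works aim at volume inequalities. They do not locate the radius at which control of the topology is lost, or the largest topology that a given number of balls allows.

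We show that the answer changes at $1/2$, $1/3$ and $1/4$ of the injectivity radius.

**Definition 1.1.** Let $0<\varepsilon\le1$. An **$\varepsilon$-cover** of $V\subset M$ is a cover by open geodesic balls $B(x_i,j_i)$ with $j_i\le\varepsilon\operatorname{inj}(x_i)$. We write $G_\varepsilon(N)$ for the supremum of the genus of a closed, connected, orientable, smooth Riemannian surface with an $\varepsilon$-cover by at most $N$ balls.

**Theorem 1.2.** *Fix $\varepsilon$, and let $N$ be sufficiently large in terms of $\varepsilon$.*

1. *If $1/2<\varepsilon\le1$, then $G_\varepsilon(N)=\infty$. For $\varepsilon>2/3$ this already holds with $N=3$.*
2. *If $1/3<\varepsilon\le1/2$, then $c_\varepsilon N^2\le G_\varepsilon(N)\le N(N-1)/6$.*
3. *If $1/4<\varepsilon\le1/3$, then $N^2e^{-C_\varepsilon\sqrt{\log N}}\le G_\varepsilon(N)=o(N^2)$.*
4. *If $\varepsilon\le1/4$ and $k=\lfloor 1/(2\varepsilon)\rfloor$, then $N^{1+c\varepsilon}\le G_\varepsilon(N)\le N^{1+1/k}$.*

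*Here $c_\varepsilon,C_\varepsilon>0$ depend only on $\varepsilon$, and $c>0$ is absolute. All the examples have nonpositive curvature and are covered by balls of a common radius.*

Part 3 is the most delicate. Its upper bound comes from extracting from any cover a system of $g$ triples without short cycles, to which the theorem of Ruzsa and Szemerédi [9] applies. Its lower bound adapts their use of Behrend's construction [10], with the added requirement that the triples assemble into a closed surface.

The closest example we know is due to Seress and Szabó [11], who constructed graphs with $N^{2-o(1)}$ edges in which every neighbourhood is a cycle. These give triangulated surfaces in which loops of three edges are contractible. To reach the threshold $1/4$ we must control all short loops, including those that cross faces.

The paper is arranged as follows. In Section 2 we collect the facts we use. In Section 3 we prove the lower bounds on the number of components. In Section 4 we construct the examples for $\varepsilon>1/4$. In Section 5 we return to Extended RSDFO. Appendix A contains the examples for small $\varepsilon$.

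## 2. Preliminaries from Riemannian Geometry and Extremal Combinatorics

An open geodesic ball of radius at most $\operatorname{inj}(x)$ about $x$ is contractible, and equals the metric ball of that radius. The **systole** of a closed surface is the length of a shortest noncontractible loop. In nonpositive curvature, $\operatorname{inj}(x)$ is at least half the systole at every point. Every point of a hyperbolic triangle lies within distance $1$ of its boundary.

A **cycle of length $k\ge2$** in a system of triples consists of distinct vertices $v_1,\dots,v_k$ and distinct triples $\tau_1,\dots,\tau_k$ with $v_\nu,v_{\nu+1}\in\tau_\nu$, indices being cyclic. Let $\operatorname{ex}_3(N,\ell)$ be the largest number of triples on $N$ vertices with no cycle of length at most $\ell$. Let $\operatorname{ex}_2(N,\ell)$ be the corresponding number of edges for simple graphs. Then
$$\operatorname{ex}_3(N,2)\le \frac{N(N-1)}6,\qquad \operatorname{ex}_3(N,3)=o(N^2),\qquad \operatorname{ex}_2(N,2k)\le 2N^{1+1/k}.\tag{1}$$

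The first bound counts pairs, and the second is the Ruzsa–Szemerédi theorem [9]. The third is the Moore bound. A graph with more edges has a subgraph of minimum degree greater than $N^{1/k}+1$, and without short cycles its breadth-first tree of depth $k$ would have more than $N$ vertices.

## 3. Lower Bounds on the Number of Mixture Components

This section proves the upper bounds on $G_\varepsilon(N)$. We first attach linear functionals to the overlaps of a cover. We then obtain a graph from them in any dimension, and a system of triples on a closed surface.

Throughout, $\ell\ge2$ is an integer and $B_i=B(x_i,j_i)$, $1\le i\le N$, are open balls with $j_i\le\operatorname{inj}(x_i)/\ell$.

### 3.1. Transition constants

For a closed $1$-form $\alpha$ on $M$, let $F_i$ be its primitive on $B_i$ with $F_i(x_i)=0$.

**Lemma 3.1.** *If $B_i\cap B_j\neq\emptyset$, then $F_i-F_j$ equals a single constant $c_{ij}(\alpha)$ on all of $B_i\cap B_j$. The linear functionals $c_{ij}$ satisfy:*

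1. *$c_{ij}+c_{jk}=c_{ik}$ whenever $B_i\cap B_j\cap B_k\ne\emptyset$;*
2. *$c_{i_1i_2}+\dots+c_{i_ki_1}=0$ whenever $k\le\ell$ and cyclically consecutive balls meet.*

*Proof.* Let $k\le\ell$ and choose $y_\nu\in B_{i_\nu}\cap B_{i_{\nu+1}}$. Join $x_{i_\nu}$ to $y_\nu$, and $y_\nu$ to $x_{i_{\nu+1}}$, by radial geodesics. Among these centres, let $x$ have the largest injectivity radius.

The resulting loop passes through $x$ and has length less than $2\sum_\nu j_{i_\nu}\le2\operatorname{inj}(x)$. It therefore stays in the contractible ball $B(x,\operatorname{inj}(x))$. Integrating $\alpha$ along it gives
$$\sum_\nu\big(F_{i_\nu}(y_\nu)-F_{i_{\nu+1}}(y_\nu)\big)=0.$$
The case $k=2$ shows that $F_i-F_j$ is constant, and the general case gives property 2. Property 1 follows by evaluating at a common point. ∎

### 3.2. Arbitrary search regions

The next bound combines the nerve of a cover with a girth estimate, a familiar idea in systolic geometry (see [6, Section 4] and its references). The selection of edges is the greedy spanner argument of [12].

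**Proposition 3.2.** *Let the balls cover a subset $V$ of a Riemannian manifold $M$. If $V$ contains $\beta$ loops that are independent in $H_1(M;\mathbb R)$, then $\beta\le\operatorname{ex}_2(N,\ell)$.*

*Proof.* In the intersection graph of the balls, take a maximal set $\mathcal E$ of edges containing no cycle of length at most $\ell$. Every other edge closes such a cycle. By Lemma 3.1, the functionals $c_{ij}$ with $ij\in\mathcal E$ therefore span all the others.

If they vanish on $\alpha$, the primitives $F_i$ agree on overlaps, so $\alpha$ has zero period on every loop in $V$. By de Rham's theorem there is a $\beta$-dimensional space of closed forms in which only $0$ has this property. Hence $\beta\le|\mathcal E|$. ∎

Suppose that $M$ is an oriented surface and $V$ contains a compact subsurface of genus $g$. We may then take $\beta=2g$, and (1) gives
$$g\le N^{1+1/k}\qquad\text{for every }\tfrac1{2k}\text{-cover of }V\text{ by }N\text{ balls}.\tag{2}$$
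This proves the upper bound in Theorem 1.2(4). It also applies to any $g$ handles of Jacob's ladder, with any metric.

### 3.3. Closed surfaces

On a closed surface the cup product is nondegenerate. Borghini and Minian [3] use this for good covers. Here we use it to select triples.

**Theorem 3.3.** *If the balls cover a closed connected oriented surface $M$ of genus $g$, then $g\le\operatorname{ex}_3(N,\ell)$.*

*Proof.* Assume $g\ge1$. Let $Z$ be the $2g$-dimensional space of harmonic $1$-forms, and regard the $c_{ij}$ as elements of $Z^*$. The alternating form $Q(\alpha,\alpha')=\int_M\alpha\wedge\alpha'$ is nondegenerate on $Z$.

Choose a smooth partition of unity $(\varphi_i)$ subordinate to the cover. The form $\alpha-d(\sum_j\varphi_jF_j)$ is cohomologous to $\alpha$, and on $B_i$ it equals $\sum_jc_{ij}(\alpha)\,d\varphi_j$. Consequently
$$Q=\sum_i\sum_{j<k}w_{ijk}\;c_{ij}\wedge c_{ik},\qquad w_{ijk}=\int_M\varphi_i\,d\varphi_j\wedge d\varphi_k .$$
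Only distinct indices with $B_i\cap B_j\cap B_k\neq\emptyset$ contribute.

The $g$-th exterior power of $Q$ is nonzero, so some term in its expansion is nonzero. This gives $g$ triples $\tau=\{i,j,k\}$ whose $2g$ functionals $c_{ij},c_{ik}$ form a basis of $Z^*$. Thus $Z^*$ is the direct sum of the planes $L_\tau=\operatorname{span}(c_{ij},c_{ik})$.

Since $c_{jk}=c_{ik}-c_{ij}$, every pair of distinct vertices of $\tau$ gives a nonzero element of $L_\tau$. In particular $L_\tau$ depends only on the set $\tau$, so the $g$ triples are distinct.

Suppose these triples contained a cycle of length at most $\ell$, with vertices $v_\nu$. Lemma 3.1 would give $\sum_\nu c_{v_\nu v_{\nu+1}}=0$. The summands are nonzero and lie in different planes $L_\tau$, which is impossible. ∎

With (1), the cases $\ell=2$ and $\ell=3$ give the upper bounds in Theorem 1.2(2) and (3).

## 4. Surfaces of Large Genus with Few Mixture Components

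We now construct the examples for $\varepsilon>1/4$. The section has three stages.

1. In Section 4.1 we show that it suffices to construct metrics with cone points.
2. In Section 4.2 we fix a base surface, and express the absence of short loops in its branched covers as a condition on permutations.
3. In Sections 4.3 and 4.4 we choose the permutations.

### 4.1. Smoothing cone metrics

By a **cone metric** we mean a metric that is locally the pull-back of a flat or hyperbolic disc under $z\mapsto z^e$, for an integer $e\ge1$.

**Lemma 4.1.** *Let $\Sigma$ be a closed oriented surface of genus at least $2$, with a cone metric $h_0$ of systole at least $\sigma$. Suppose that every point lies within distance $R$ of a finite set $H$, and let $2R/\sigma<\varepsilon\le1$. Then $\Sigma$ has a smooth metric of nonpositive curvature for which the balls of radius $\varepsilon\sigma/2$ about $H$ form an $\varepsilon$-cover.*

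*Proof.* We use the classical device of adding conformal metrics [13]. Let $h_1$ be the hyperbolic metric in the conformal class of $h_0$, and consider the smooth metric $h_0+\eta h_1$ for $\eta>0$.

Locally $h_0=e^{\phi_0}|dz|^2$ and $h_1=e^{\phi_1}|dz|^2$, with $\phi_0$ and $\phi_1$ subharmonic. Then $\log(e^{\phi_0}+\eta e^{\phi_1})$ is subharmonic, so the sum has nonpositive curvature. Lengths have not decreased, so its injectivity radius is at least $\sigma/2$.

Each point is joined to $H$ by a piecewise smooth path of $h_0$-length less than $\varepsilon\sigma/2$. Hence the open $\varepsilon\sigma/2$-neighbourhoods of $H$ for the new metrics increase to $\Sigma$ as $\eta\downarrow0$. By compactness, one of them is all of $\Sigma$. ∎

### 4.2. The base surface and its branched covers

Tile the hyperbolic plane by equilateral triangles with angles $2\pi/d$. Their side length $s$ tends to infinity with $d$, and we assume $s\ge2$.

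Every point is within $1$ of an edge, and hence within $R=s/2+1$ of a vertex. Distinct vertices are at least $s$ apart. Indeed, an altitude of a tile has length at least $s/2$, so the open disc of radius $s/2$ about a vertex stays in the tiles at that vertex. These discs are therefore disjoint.

The orientation-preserving symmetry group of the tiling is finitely generated and linear, hence residually finite. Only finitely many of its nontrivial elements move a point of a given tile by at most $4s$. Take a normal subgroup of finite index containing none of them. The quotient is a closed hyperbolic surface $S$ of systole greater than $4s$.

Let $P=\{p_1,\dots,p_r\}\subset S$ be the image of the vertices. Then $r\ge4$, and after passing to a double cover we may assume that $r$ is even. The group $\Gamma=\pi_1(S\setminus P)$ has handle generators $\xi_j,\eta_j$ and loops $u_i$ around $p_i$, with the single relation
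$$\prod_j[\xi_j,\eta_j]\;u_1\cdots u_r=1 .$$

A finite transitive right $\Gamma$-set $\Omega$ defines a connected branched cover $\Sigma\to S$ of degree $|\Omega|$. We give $\Sigma$ the pulled-back cone metric and call the points above $P$ **hubs**. The hubs above $p_i$ correspond to the orbits of $u_i$. Every point of $\Sigma$ is within $R$ of a hub, and the Riemann–Hurwitz formula gives
$$\operatorname{genus}(\Sigma)>|\Omega|.\tag{3}$$

**Definition 4.2.** A **meridian of colour $i$** is a conjugate of $u_i$. A **test** of size $k\in\{2,3\}$ is a tuple $(y_1,\dots,y_k)$ of meridians of distinct colours. The set $\Omega$ **passes** the test if the following holds: whenever $\omega_\nu$ and $\omega_{\nu+1}$ lie in one orbit of $y_\nu$ for every $\nu\in\mathbb Z/k$, the points $\omega_1,\dots,\omega_k$ coincide.

**Lemma 4.3.** *There is a finite set $\mathcal T$ of tests, depending only on $S$ and $P$ and containing a test of size $2$, such that the systole of every cover $\Sigma$ as above is*

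1. *at least $2s$;*
2. *at least $3s$, if $\Omega$ passes the tests of size $2$ in $\mathcal T$;*
3. *at least $4s-2$, if $\Omega$ passes all tests in $\mathcal T$.*

*Proof.* Consider the segments and solid triangles $\Delta$ in the hyperbolic plane that have diameter less than $2s$, have vertices of the tiling as corners, and contain no other vertex. The edges of the tiling are examples. Each $\Delta$ embeds in $S$, and there are finitely many images.

For each image, fix a path in $S\setminus P$ from the base point to $\Delta$. Since $\Delta$ minus its corners is contractible, this labels the lifts of $\Delta$ by $\Omega$. It also gives a meridian for each corner, such that two lifts end at the same hub above that corner exactly when their labels lie in one orbit of the meridian. These tuples of meridians form $\mathcal T$.

Suppose that a shortest noncontractible loop $\gamma$ has length less than $4s-2$. It is geodesic away from the hubs. Its projection is shorter than the systole of $S$, so it lifts to a closed path in the hyperbolic plane. That plane has no geodesic loops, so the hubs cut $\gamma$ into $k\ge2$ arcs. Each arc gives a segment joining two vertices and meeting no other. Each has length at least $s$, so $k\in\{2,3\}$ and $\gamma$ has length at least $ks$.

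If $k=2$, both arcs give the same segment $\Delta$. If $k=3$, the corners are not collinear, since otherwise one would lie in the interior of a side. The sides then bound a triangle $\Delta$. A further vertex in $\Delta$ would be within $1$ of some side. That side would have length at least $2s-2$, making the perimeter at least $4s-2$. In both cases, therefore, $\Delta$ is one of the sets considered above.

Let the arcs of $\gamma$ lie in the lifts labelled $\omega_1,\dots,\omega_k$. Consecutive lifts share a hub. If $\Omega$ passed the test of $\Delta$, the labels would coincide, so $\gamma$ would lie in a single lift of $\Delta$ and be contractible. Hence $\Omega$ fails a test of size $k$, and all three claims follow. ∎

Given $\ell\in\{1,2,3\}$ and $\varepsilon>1/(\ell+1)$, we choose $d$ so large that
$$\frac{2R}{(\ell+1)s-2}=\frac{s+2}{(\ell+1)s-2}<\varepsilon .$$
By Lemma 4.1, any $\Omega$ to which part $\ell$ of Lemma 4.3 applies then gives an $\varepsilon$-cover with one ball per hub. The objects $S$, $r$ and $\mathcal T$ depend only on $\varepsilon$.

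In all our actions the handle generators act trivially, so the only relation to check is $u_1\cdots u_r=1$. We fix distinct integers $\lambda_i\in[1,2r]$ with
$$\sum_{i=1}^r(-1)^i\lambda_i=0.\tag{4}$$
One choice is $\lambda_i=i$ for $i\le r-2$, $\lambda_{r-1}=2r$ and $\lambda_r=3r/2+1$.

### 4.3. Radii above one third of the injectivity radius

*Proof of Theorem 1.2(1).* Let $\Omega=\mathbb Z/m$, and let $u_i$ add $(-1)^i$. There are $r$ hubs, and by (3) the genus exceeds $m$. As $m$ is arbitrary, $G_\varepsilon(r)=\infty$ for $\varepsilon>1/2$.

For $\varepsilon>2/3$ we use a flat base. The unit triangular lattice has a sublattice of index $3$ whose shortest nonzero vector has length $\sqrt3$. The quotient torus carries three lattice points, and every point is within $R=1/\sqrt3$ of one of them.

For odd $m\ge3$, let the loops around these points act on $\mathbb Z/m$ by adding $1$, $1$ and $-2$. The cover has three hubs and genus $1+3(m-1)/2$. If the hubs cut a shortest noncontractible loop into at least two arcs, its length is at least $2$. Otherwise it projects to a geodesic loop of the torus, and has length at least $\sqrt3$. Lemma 4.1 applies with $2R/\sigma=2/3$. ∎

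Three balls is the least possible in positive genus, since cup products of positive-degree classes vanish on a union of two contractible open sets.

*Proof of the lower bound in Theorem 1.2(2).* Let $p>2r$ be prime and $\Omega=(\mathbb Z/p)^2$. Let $u_i$ add $(-1)^i(1,\lambda_i)$. By (4) this defines an action, and it is transitive.

The orbits of any meridian of colour $i$ are the lines of slope $\lambda_i$. Lines of different slopes share only one point, so every test of size $2$ is passed. There are $rp$ hubs, and the genus exceeds $p^2$. Choosing $N/(2r)\le p\le N/r$ gives $G_\varepsilon(N)\ge N^2/(4r^2)$. ∎

### 4.4. Radii above one quarter of the injectivity radius

Lines in a plane form many triangles, so the last action fails the tests of size $3$. Ruzsa and Szemerédi avoid triangles by using vertices $z+\lambda_ia$, with $a$ restricted to a strictly convex hypersurface.

To obtain a surface we must also arrange the values of $a$ in a cycle around each hub. This introduces errors into the convexity argument. We make the errors harmless by letting $a$ follow a slow closed walk that never comes back near itself.

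**Proposition 4.4.** *There is an integer $K$, depending only on $S$ and $\mathcal T$, with the following property. For $n\ge2$, put $q=6\cdot2^n$ and $m=Kq^n$. Then some finite $\Gamma$-set $\Omega$ passes all tests in $\mathcal T$, has all meridian orbits of size $m$, and satisfies $|\Omega|\le m^2e^{O(n)}$. The implied constant depends only on $S$ and $\mathcal T$.*

*Proof.* Extend each test of size $2$ by a meridian of a third colour. Passing the extended test implies passing the original one, as we may take $\omega_3=\omega_1$. So we may assume that all tests have size $3$.

Choose $L\ge1$ such that every meridian in a test is $wu_iw^{-1}$ for a word $w$ of length at most $L$. Put
$$C_0=24rL,\qquad C_1=6r+C_0+1,\qquad K=2C_0(2L+3)+1 .$$

**Part one: the walk.** Since $q$ is even, the grid graph on $\{0,\dots,q-1\}^n$ has a Hamiltonian cycle. Scale it by $K$ and divide each edge into $K$ unit steps. This gives a closed walk
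$$b:\mathbb Z/m\to\mathbb Z^n\cap[0,Kq]^n.$$
Disjoint edges of the scaled grid are at least $K$ apart. Writing $\|\cdot\|$ for the cyclic distance to $0$ in $\mathbb Z/m$, we obtain
$$|b(t)-b(t')|<K\quad\Longrightarrow\quad\|t-t'\|\le2K.\tag{5}$$

Lift the walk to the paraboloid by $a(t)=(b(t),|b(t)|^2)\in\mathbb Z^{n+1}$. We call $a(t+1)-a(t)$ the **step at time $t$**. The **weight** of an integer combination of steps is the sum of the absolute values of its coefficients.

**Part two: the action.** Let
$$A=(\mathbb Z/C_1Kq)^n\times\mathbb Z/(C_1nK^2q^2),\qquad Y=(\mathbb Z/3K)^r/\langle(1,\dots,1)\rangle,$$
and let $e_i\in Y$ be the class of the $i$-th basis vector. On $\Omega=A\times\mathbb Z/m\times Y$ define
$$(z,t,v)\cdot u_i=\big(z+\lambda_i(a(t)-a(t')),\;t',\;v+e_i\big),\qquad t'=t+(-1)^i .$$

Under $u_1\cdots u_r$ the time alternates between $t$ and $t-1$, and ends at $t$. The total change in $z$ vanishes by (4), and $\sum e_i=0$. So this defines an action of $\Gamma$.

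The generator $u_i$ preserves
$$I_i(z,t,v)=z+\lambda_ia(t)\in A .$$
Since $3K$ divides $m$, all its orbits have size exactly $m$. Also
$$|\Omega|=m\,(3K)^{r-1}(C_1Kq)^n\,C_1nK^2q^2\le m^2e^{O(n)} .$$

**Part three: an approximate linear relation.** Take a test $(y_1,y_2,y_3)$ with $y_\nu=w_\nu u_{i_\nu}w_\nu^{-1}$. Suppose that points $\omega_\nu=(z_\nu,t_\nu,v_\nu)$ satisfy $\omega_{\nu+1}=\omega_\nu y_\nu^{k_\nu}$ for $\nu\in\mathbb Z/3$. We may assume $|k_\nu|\le m/2$. Then
$$I_{i_\nu}(\omega_\nu w_\nu)=I_{i_\nu}(\omega_{\nu+1}w_\nu).\tag{6}$$

Applying a word of length at most $L$ to $(z,t,v)$ changes each of $z$ and $\lambda_ia(t)$ by a combination of steps of weight at most $2rL$. The steps occur at times within $L$ of $t$. Thus deleting $w_\nu$ from either side of (6) causes an error of weight at most $4rL$.

Sum the three resulting equations. The $z_\nu$ cancel, and we get in $A$
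$$\kappa_1a(t_1)+\kappa_2a(t_2)+\kappa_3a(t_3)=E,\qquad \kappa_\nu=\lambda_{i_\nu}-\lambda_{i_{\nu-1}} .\tag{7}$$
Here $E$ is a combination of steps of weight at most $C_0$, each at a time within $L$ of some $t_\nu$.

In $\mathbb Z^{n+1}$, the two sides of (7) differ by at most $(6r+C_0)Kq$ in each of the first $n$ coordinates, and by at most $(6r+C_0)nK^2q^2$ in the last. These numbers are smaller than the moduli, so (7) holds in $\mathbb Z^{n+1}$.

**Part four: convexity.** The $\kappa_\nu$ are nonzero integers with sum zero. For this part only, relabel and change the sign of (7) so that $\kappa_1,\kappa_2>0$. Put
$$\delta=\max_{\nu=1,2}|b(t_\nu)-b(t_3)| .$$
The linear functional $\psi(x,x_{n+1})=x_{n+1}-2\langle b(t_3),x\rangle$ on $\mathbb R^n\times\mathbb R$ satisfies
$$\psi(a(t))=|b(t)-b(t_3)|^2-|b(t_3)|^2 .$$

Its value on the left side of (7) is
$$\kappa_1|b(t_1)-b(t_3)|^2+\kappa_2|b(t_2)-b(t_3)|^2\ge\delta^2 .$$
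Every step in $E$ occurs at a time $t$ with $|b(t)-b(t_3)|\le\delta+L$, so $|\psi|$ is at most $2(\delta+L)+1$ on it. Hence
$$\delta^2\le C_0(2\delta+2L+1).$$
This gives $\delta\le C_0(2L+3)<K/2$. By (5), any two of $t_1,t_2,t_3$ are within $2K$ of each other.

**Part five: the remaining windings.** A meridian of colour $i$ adds $(-1)^i$ to $t$ and $e_i$ to $v$. Therefore $|k_\nu|=\|t_{\nu+1}-t_\nu\|\le2K$, and $\sum_\nu k_\nu e_{i_\nu}=0$ in $Y$.

The three colours are distinct and $r\ge4$, so the last equation forces $3K$ to divide each $k_\nu$. Thus all $k_\nu$ vanish, and the test is passed. ∎

*Proof of the lower bound in Theorem 1.2(3).* Take one $\Gamma$-orbit $\Omega'$ of the set in Proposition 4.4. It passes all tests, and has $r|\Omega'|/m\le me^{O(n)}$ hubs.

Let $(y,y')$ be a test of size $2$ in $\mathcal T$. The $m$ points of a $y$-orbit lie in different $y'$-orbits, each of size $m$. Hence $|\Omega'|\ge m^2$, and by (3) the genus exceeds $m^2$.

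Since $\log m=n^2\log2+O(n)$, there is a constant $C$ such that the surface has at most $2^{n^2+Cn}$ hubs and genus at least $2^{2n^2}$. Take the largest $n$ with $2^{n^2+Cn}\le N$. Then $n^2=\log_2N-O(\sqrt{\log N})$, which gives the bound. ∎

**Remark 4.5 (Higher dimensions).** Take an example for a slightly smaller $\varepsilon'<\varepsilon$, and multiply it by a flat torus of injectivity radius $\sigma/2$. A bounded number of balls of radius $(\varepsilon-\varepsilon')\sigma/2$ cover the torus, and the products of the centres give an $\varepsilon$-cover. So in every dimension at least $2$, and for large $N$, the first Betti number is unbounded when $\varepsilon>1/2$. By Proposition 3.2, its maximum has order $N^2$ when $1/3<\varepsilon\le1/2$. We prove the bound $o(N^2)$ for $1/4<\varepsilon\le1/3$ only for surfaces.

## 5. Number of Iterations of Extended RSDFO

We now pass from covers to runs of the algorithm. We need only the following features of [1, Algorithm 3].

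Each centroid $x$ carries a closed geodesic ball of radius $j_x\le\operatorname{inj}(x)$. The explored region is the union of all balls created so far. An iteration draws $N_{\mathrm{random}}$ points, from the retained centroids or from the boundary of the explored region. It applies one step of a local optimizer, the **core**, to each of them, and the results become centroids. We also allow the drawn boundary points themselves to become centroids, as they do in the proof of [1, Theorem 8.1].

Let $n_0$ be the number of initial centroids, and let $T$ be the number of iterations until the explored region is all of $M$.

**Corollary 5.1.** *Let $M$ be a closed connected orientable surface of genus $g$, with any metric, and suppose that $j_x\le\varepsilon\operatorname{inj}(x)$. For every objective, core and run, $N=n_0+2N_{\mathrm{random}}T$ satisfies:*

1. *$N\ge\sqrt{6g}$, if $\varepsilon<1/2$;*
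2. *$N/\sqrt g\to\infty$ uniformly as $g\to\infty$, if $\varepsilon<1/3$;*
3. *$N\ge g^{k/(k+1)}$, if $k\ge1$ is an integer and $\varepsilon<1/(2k)$.*

*Part 3 also holds on Jacob's ladder, with any metric, if $T$ is the time needed to cover a compact subsurface of genus $g$.*

*Proof.* At most $N$ balls have been created. The strict inequality on $\varepsilon$ lets us enlarge them to open balls forming a $1/\ell$-cover, with $\ell=2$, $3$ or $2k$. Apply Theorem 3.3, (1) and (2). ∎

Conversely, the algorithm can find the covers that we have constructed.

**Proposition 5.2.** *Let a compact connected manifold $M$ be covered by $N$ open balls of radius $j$, and suppose that $j\le j_x\le\operatorname{inj}(x)$ for all $x$. Suppose that each iteration draws a boundary point while one exists. For every $\theta>0$ there are a positive Lipschitz objective and a core for which $T\le N$ with probability at least $1-\theta$.*

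*Proof.* Let $H$ be the set of centres. Put $R=\max_xd(x,H)<j$ and $\eta=(j-R)/4$, and take $f=1+R-d(\cdot,H)$. The core draws independent uniform tangent vectors of length at most $R+\eta$, and moves to the fittest of their images under the exponential map.

By compactness, each sample lands within $\eta$ of $H$ with probability bounded below, whatever the starting point. With enough samples, the output does so with probability at least $1-\theta/N$.

Suppose this happens for a boundary point $y$, with output within $\eta$ of $z\in H$. Then $d(y,z)\le R+2\eta$. If a centroid from an earlier iteration were within $\eta$ of $z$, it would be within $R+3\eta<j$ of $y$. This would put $y$ in the interior of the explored region.

So each successful iteration places a centroid within $\eta$ of a new point of $H$. After at most $N$ such iterations, $M$ is covered. ∎

Our examples satisfy these hypotheses with $j_x=\varepsilon\operatorname{inj}(x)$. Along a sequence of genera tending to infinity, a suitable objective and core therefore give, with high probability,
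$$T=O_\varepsilon(1)\ \text{ if }\varepsilon>\tfrac12,\qquad T=O_\varepsilon(\sqrt g)\ \text{ if }\varepsilon>\tfrac13,\qquad T\le g^{1/2+o(1)}\ \text{ if }\varepsilon>\tfrac14 .$$
These statements count iterations. The number of function evaluations used by the core may grow with the surface.

## 6. Conclusion

We have quantified the two finiteness statements of [1] in terms of the genus of the search space.

1. **Topology constrains the number of components exactly up to half the injectivity radius.** For $\varepsilon\le1/2$, every metric on a closed orientable surface of genus $g$ needs at least $\sqrt{6g}$ components. For each larger $\varepsilon$, a fixed number suffices on surfaces of arbitrarily large genus.

2. **There are further thresholds at one third and one quarter.** Along suitable sequences of genera, the order $\sqrt g$ is attained precisely when $\varepsilon>1/3$, and $g^{1/2+o(1)}$ components suffice precisely when $\varepsilon>1/4$.

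3. **The exponent for $\varepsilon\le1/4$ remains open.** By Proposition 3.2, surfaces attaining the order $N^{1+1/k}$ in Theorem 1.2(4) would give graphs of girth greater than $2k$ with that many edges, as in Erdős's girth conjecture.

## Appendix A. Proof of the Lower Bound in Theorem 1.2(4)

Reducing a triangle group modulo a prime is a standard source of triangulations without short noncontractible loops [14]. We need the prime to be polynomial in the vertex degree. We use two published results.

- **Fricke–Vogt** [15]. An irreducible pair $(U,V)$ in $SL_2(\mathbb C)$ is conjugate to every pair with the same traces of $U$, $V$ and $UV$.
- **Linnik** (a weak form of [16, Corollary 18.8]). There is an absolute constant $L_0$ such that, for all large $q$ and all $x\ge q^{L_0}$, the sum of $\log p$ over primes $p\le x$ with $p\equiv1\pmod q$ is at least $x/q^2$.

Put $k=\lceil5/\varepsilon\rceil$, and let $m$ be a multiple of $6$ that is large in terms of $k$. Let $X$ be the regular triangulation of the plane with vertex degree $m$, and $\Phi$ its orientation-preserving symmetry group. This group is generated by the rotation $\rho$ through $2\pi/m$ about a vertex $v_0$, and the half-turn $\iota$ about the midpoint of an edge at $v_0$. The product $\iota\rho$ has order $3$.

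Realize $X$ in the hyperbolic plane. Suitable lifts of $\iota$ and $\rho$ to $SL_2(\mathbb R)$ form an irreducible pair with traces $0$ and $2\cos(\pi/m)$, and their product has trace $1$. So with $\zeta=e^{i\pi/m}$, the assignment
$$\iota\mapsto\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \rho\mapsto\begin{pmatrix}\zeta&1\\0&\zeta^{-1}\end{pmatrix}$$
embeds $\Phi$ in $PSL_2(\mathbb Z[\zeta])$.

**Choice of the prime.** Call an element of $\Phi$ *short* if it is nontrivial and moves $v_0$ by at most $k$ edges. Such an element has the form
$$\rho^{e_1}\iota\cdots\rho^{e_j}\iota\,\rho^{e_{j+1}},\qquad j\le k,\quad 0\le e_\nu<m.$$
Hence there are at most $2m^{k+1}$ short elements.

The matrix $W$ of a short element is not scalar, so one of $W_{12}$, $W_{21}$, $W_{11}-W_{22}$ is a nonzero number $\vartheta_W\in\mathbb Z[\zeta]$. Under every complex embedding, the matrix of $\rho^e$ has absolute row sums at most $m$. So every conjugate of $\vartheta_W$ has modulus at most $2m^{k+1}$. There are at most $m$ embeddings. The product $\Pi$ of the absolute norms of all the $\vartheta_W$ is therefore a positive integer with
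$$\log\Pi\le2m^{k+2}\log(2m^{k+1})\le m^{k+3}.$$

By Linnik's estimate, some prime $p\equiv1\pmod{2m}$ with $p\le(2m)^{k+L_0+6}$ does not divide $\Pi$. Map $\zeta$ to an element of order $2m$ in $\mathbb F_p$. Each $\vartheta_W$ divides its norm, so its image is nonzero. The kernel $\Phi_0$ of $\Phi\to PSL_2(\mathbb F_p)$ thus contains no short element. Its index satisfies $D\le p^3\le m^{Ck}$, with $C$ absolute.

**The surface.** Since $\Phi_0$ is normal and $\Phi$ is transitive on vertices, each nontrivial element of $\Phi_0$ moves every vertex by more than $k$ edges. In particular, $\Phi_0$ acts freely. The surface $\Sigma=X/\Phi_0$ has $N_0=D/m$ vertices, $D/2$ edges and $D/3$ faces. Its genus therefore satisfies
$$g-1=\frac D{12}-\frac D{2m}\ge\frac{mN_0}{24}.$$

Now make every face a flat unit equilateral triangle. This is a cone metric, because $6$ divides $m$. Every point is within $R=1/\sqrt3$ of a vertex.

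The barycentric coordinates on $X$ are $2/\sqrt3$-Lipschitz, and at each point one of them is at least $1/3$. So every path of length at most $1/4$ lies in the open star of a vertex. Lift a noncontractible loop of length $\lambda$ to $X$, and cut it into $\lceil4\lambda\rceil$ such paths. Intersecting open stars have equal or adjacent vertices, so the corresponding deck transformation moves some vertex by at most $\lceil4\lambda\rceil$ edges. Hence $\lambda>k/4$. We may take $\sigma=k/4$, and then $2R/\sigma<5/k\le\varepsilon$.

**Choice of $m$.** Given large $N$, let $m$ be the largest multiple of $6$ with $m^{Ck}\le N$. Pass to a connected unbranched cover of $\Sigma$ of degree $\lfloor N/N_0\rfloor$. It has at most $N$ vertices and genus at least $mN/48$, and the bounds $R$ and $\sigma$ remain valid. Since $k\le6/\varepsilon$, Lemma 4.1 gives
$$G_\varepsilon(N)\ge \frac{mN}{48}\ge N^{1+c\varepsilon}$$
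for large $N$, with an absolute constant $c>0$. ∎
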